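# LOWER BOUNDS FOR THE ADVERSARIAL RADEMACHER COMPLEXITY OF DEEP LIPSCHITZ NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao et al. bound the adversarial Rademacher complexity of depth-$d$, width-$h$ networks by covering the weight matrices. Their upper and lower bounds differ by a factor $h\sqrt{d\log d}$. Their argument also applies to two standard families of 1-Lipschitz networks, and we show that it is optimal or nearly optimal there, for large $h$ and an attack radius $\epsilon$ that is a small constant fraction of the data radius. For MaxMin networks with biases, unit $\|\cdot\|_{1,\infty}$-norms and $\ell_\infty$ attacks, the worst-case complexity on $m$ samples is $\Theta(\epsilon\min\{1,h\sqrt{d\log d/m}\})$ whenever $\log^2h\le d\le\mathrm{poly}(h)$. Thus even the logarithm is necessary. For bias-free ReLU networks with unit spectral norms and $\ell_2$ attacks, the factor $h\sqrt d$ is necessary up to powers of $\log h$, at all depths between a constant and $e^{ch}$. For the multi-class $\|\cdot\|_{1,\infty}$ class of Xiao et al. itself, with $h$ classes and depth above a constant, the factor $h$ is necessary up to powers of $\log h$.

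## 1 INTRODUCTION

A network that resists attacks on its training set may fail to resist them on test data. Adversarial Rademacher complexity (Khim & Loh (2018); Yin et al. (2019)) controls this robust generalization gap. Xiao et al. (2022) gave the first bound on it for deep networks. For depth $d$, width $h$, layer norms at most $M_l$, data radius $B$ and attack radius $\epsilon$, they place its worst-case value on $m$ samples between

$$\Omega\Big(\frac{(B+\epsilon)\prod_l M_l}{\sqrt m}\Big)\quad\text{and}\quad\mathcal O\Big(\frac{(B+\epsilon)\,h\sqrt{d\log d}\,\prod_l M_l}{\sqrt m}\Big).$$

They ask how to close the gap, and they suspect that their covering method cannot avoid the factor $h\sqrt{d\log d}$.

The method rounds each of the $d$ weight matrices to accuracy about $1/d$, which costs $\log d$ bits for each of the $h^2d$ weights. It needs only that operator norms are bounded and that the activation is Lipschitz. It therefore covers the architectures that are designed for robustness by being 1-Lipschitz, namely MaxMin networks (Anil et al. (2019)) and spectrally normalized ReLU networks (Cisse et al. (2017)).

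The count looks wasteful. It can be tight only if a 1-Lipschitz network stores $\Omega(\log d)$ bits per weight and each bit is visible at a constant margin. Such a network cannot amplify a small signal, and the low-order digits of any one layer barely affect its output.

We show that the count is nevertheless tight. We spread each stored bit over many layers, so that many small effects add up. The attacker's optimization then performs the decoding, and the network only checks the result. For large $h$ and $\epsilon$ a small constant multiple of $B$, our contributions are the following.

1. For MaxMin networks under the $\|\cdot\|_{1,\infty}$-norm, we match the upper bound up to a constant factor when $\log^2h\le d\le\mathrm{poly}(h)$.
2. For spectrally normalized ReLU networks with $C\le d\le e^{ch}$, we match it up to powers of $\log h$ and the factor $\sqrt{\log d}$.
3. For $K$-class ReLU networks under the $\|\cdot\|_{1,\infty}$-norm, with $K\le h$ and $d\ge C$, we prove that a factor $\sqrt{Kh}$ is needed up to powers of $\log h$.

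The third class is one that Xiao et al. study. The first two differ from the classes in their theorem statements: the first has biases and an activation that acts on pairs, and the second uses the spectral norm in place of the Frobenius norm. These two results determine the limit of their method. We make no claim about their binary classes.

## 2 PRELIMINARIES

### 2.1 ADVERSARIAL RADEMACHER COMPLEXITY

**Adversarial Function Class.** For a class $\mathcal F$ of real functions, let $\tilde{\mathcal F}$ consist of the functions $\tilde f(x,y)=\inf_{\|x'-x\|_p\le\epsilon}yf(x')$ with $f\in\mathcal F$. For a class $\mathcal G$, put

$$\mathcal R_S(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_ig(x_i,y_i),\qquad\mathcal R_m(\mathcal G)=\sup_S\mathcal R_S(\mathcal G).$$

The $\sigma_i$ are independent uniform signs, and $S$ ranges over samples of size $m$ with $\|x_i\|_p\le B$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

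**Hypothesis Classes.** A network of depth $d\ge2$ has $d$ weight matrices. Width $h$ means that every layer, including the input, has dimension at most $h$. We write $\|W\|_{1,\infty}$ for the largest $\ell_1$-norm of a row, and $\rho(t)=\max\{t,0\}$.

- $\mathcal F_{\rm MM}$ consists of the networks with $\|W_l\|_{1,\infty}\le1$, arbitrary biases subject to $|f(0)|\le B$, and the MaxMin activation. This activation maps each consecutive pair $(z_1,z_2)$ to $(\max\{z_1,z_2\},\min\{z_1,z_2\})$. Here $p=\infty$.
- $\mathcal F_{\rm sp}$ consists of the networks $W_d\rho(W_{d-1}\cdots\rho(W_1x))$ with all spectral norms at most $1$. Here $p=2$.

Both activations are positively homogeneous. General norm bounds $M_l$ therefore multiply the complexities by $\prod_lM_l$, once the bound on $|f(0)|$ is scaled in the same way.

### 2.2 THE COVERING NUMBER BOUND

The next statement is the argument of Xiao et al. (2022) applied to these classes. All proofs are in Appendix A.

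**Proposition 1.** *For $\mathcal F\in\{\mathcal F_{\rm MM},\mathcal F_{\rm sp}\}$,*
$$\mathcal R_m(\tilde{\mathcal F})\le C(B+\epsilon)\min\Big\{1,\frac{h\sqrt{d\log d}}{\sqrt m}\Big\}.$$

### 2.3 ROBUST SHATTERING AND THE GENERALIZATION GAP

**Definition 1.** *A class $\mathcal F$ robustly shatters $N$ points with margin $\gamma$ if there are $x_1,\dots,x_N$ with $\|x_i\|_p\le B$ such that, for each $\sigma\in\{\pm1\}^N$, some $f\in\mathcal F$ has $\sigma_i\tilde f(x_i,1)\ge\gamma$ for all $i$.*

Let $\phi_\gamma(t)=\min\{1,\rho(1-t/\gamma)\}$ be the ramp loss. Let $\tilde R(f)$ and $\tilde R_m(f)$ be the population and empirical means of $\phi_\gamma(\tilde f)$.

**Proposition 2.** *If $\mathcal F$ robustly shatters $N\ge2$ points with margin $\gamma$, then for every $m$,*
$$\mathcal R_m(\tilde{\mathcal F})\ge\tfrac\gamma2\min\{1,\sqrt{N/m}\}.$$
*For i.i.d. samples from the uniform distribution on the pairs $(x_i,1)$,*
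$$\mathbb E\sup_{f\in\mathcal F}\big[\tilde R(f)-\tilde R_m(f)\big]\ge\tfrac17\min\{1,\sqrt{N/m}\}.$$

Our lower bounds therefore apply to the uniform robust generalization gap as well.

## 3 RELATED WORK

**Adversarial Rademacher Complexity.** Yin et al. (2019) and Awasthi et al. (2020) treat linear and shallow models. The lower bound of Xiao et al. (2022) reduces to the linear case. Mustafa et al. (2022) obtain upper bounds by covering the perturbation set. Xiao et al. (2024) state a bound whose explicit dependence on the width is logarithmic. It involves the entrywise $\ell_1$-norms of the weights, which can be polynomial in $h$ in our classes. We know of no earlier adversarial lower bound at unit operator norms that grows with the depth.

**Lower Bounds Without Attacks.** Golowich et al. (2018) show that spectral constraints leave a factor $\sqrt h$ for a suitable Lipschitz loss. Vardi et al. (2022) prove width dependence for one hidden ReLU layer. Bartlett et al. (2019) store many bits per weight by bit extraction. That technique needs very large Lipschitz constants, so it gives no constant margin after normalization.

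**Sources of the Techniques.** Computing with max and min in Lipschitz networks is due to Anil et al. (2019), and Zhang et al. (2022) study it for Boolean functions. Viewing a perturbation as a witness comes from hardness results for verification (Katz et al. (2017); Weng et al. (2018)). Our gain from Hadamard matrices is the principle of weighing designs (Hotelling (1944)). The threshold integral in Lemma 1 is a form of the Lovász extension. The three theorems on which the constructions rely are stated in Appendix A.1.

## 4 LOWER BOUNDS FOR ADVERSARIAL RADEMACHER COMPLEXITY

**Theorem 1** ($\|\cdot\|_{1,\infty}$-Norm Lower Bound). *Let $h\ge C$, $\log^2h\le d\le e^{ch}$ and $0<\epsilon\le B/2$. Then $\mathcal F_{\rm MM}$ robustly shatters at least $c\,h^2d\log\min\{d,h\}$ points with margin $\epsilon/16$.*

Together with Propositions 1 and 2, this gives the exact order.

**Corollary 1.** *Fix $a\ge1$ and the ratio $\epsilon/B\in(0,1/2]$. For all large $h$, all $\log^2h\le d\le h^a$ and all $m$,*
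$$\mathcal R_m(\tilde{\mathcal F}_{\rm MM})=\Theta\Big((B+\epsilon)\min\Big\{1,\frac{h\sqrt{d\log d}}{\sqrt m}\Big\}\Big),$$
*with constants that depend only on $a$ and $\epsilon/B$.*

The proof has four steps, which we outline here.

**Step 1: The Sample.** Each sample point is the address of one stored bit. It also has $\mathcal O(h)$ zero coordinates, in which the attacker can write.

**Step 2: The Weights.** Let $k\approx\min\{d,h\}^{1/3}$. A Hadamard transform converts $k$ virtual rows of $\ell_1$-norm nearly $\sqrt k$ into $k$ actual rows of norm at most $1$. The larger norm lets each entry of a virtual row carry $\Omega(\log k)$ bits.

**Step 3: The Network.** The actual rows sit in $k$ different layers. The network adds up their inner products with a guess supplied by the attacker, and so evaluates a virtual row. The running sum exceeds the range that a 1-Lipschitz network can hold, so the attacker must also supply its carries.

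**Step 4: The Attack.** The attack succeeds exactly when the guess equals the stored word and the addressed bit of that word is $+1$.

Remark: Steps 2 and 3 produce the logarithm. They make the rounding errors of $k$ layers add with the same sign, which is the case that the covering argument has to allow for.

The next theorem uses the element-wise ReLU and no biases.

**Theorem 2** (Spectral Norm Lower Bound). *Let $h\ge C$, $C\le d\le e^{ch}$ and $0<\epsilon\le cB$. Then $\mathcal F_{\rm sp}$ robustly shatters at least $h^2d/\log^Ch$ points with margin $c\epsilon$. Consequently,*
$$\mathcal R_m(\tilde{\mathcal F}_{\rm sp})\ge c\,\epsilon\min\Big\{1,\frac{h\sqrt d}{\sqrt m\,\log^Ch}\Big\}.$$

The obstacle is that ReLU loses norm when it acts nonlinearly, and $d$ constant-factor losses would destroy the margin. We build $\Omega(d)$ memory blocks such that each sample point is changed by one block and passes unchanged through all the others.

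Both shattering statements need some restriction $d\le e^{\mathcal O(h)}$ when $\epsilon/B$ is fixed. Shattered points are $2\gamma$-separated, so there are at most $(1+B/\gamma)^h$ of them.

## 5 MARGIN BOUNDS FOR MULTI-CLASS CLASSIFICATION

### 5.1 SETTING

Let $\mathcal F_K$ be the class of bias-free ReLU networks with $K$ outputs and $\|W_l\|_{1,\infty}\le1$, where $2\le K\le h$. Its robust loss class $\tilde\ell_{\mathcal F_K}$ consists of the functions
$$(x,y)\mapsto\phi_\gamma\Big(\inf_{\|x'-x\|_\infty\le\epsilon}\big[f_y(x')-\max_{y'\ne y}f_{y'}(x')\big]\Big).$$
The bound of Xiao et al. (2022) for this class has the factor $Kh\sqrt{d\log d}$.

### 5.2 ADVERSARIAL RADEMACHER COMPLEXITY

**Theorem 3.** *Let $h,d\ge C$, $0<\epsilon\le cB$ and $0<\gamma\le c\epsilon$. Then*
$$c\min\Big\{1,\frac{\sqrt{Kh}}{\sqrt m\,\log^Ch}\Big\}\le\mathcal R_m(\tilde\ell_{\mathcal F_K})\le\frac{C(B+\epsilon)h\sqrt{d\log d}}{\gamma\sqrt m}.$$

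The upper bound is their covering argument applied to all outputs at once, which removes the explicit factor $K$. For $K=h$, fixed depth and $\gamma$ proportional to $B$, the lower bound shows that the remaining factor $h$ can be improved by at most powers of $\log h$.

### 5.3 COMPARISON OF THE BOUNDS

The table lists the dependence on the architecture, for $\epsilon$ and $\gamma$ proportional to $B$, large $m$, and the depth ranges above.

| Class | Covering bound | Lower bound |
|---|---|---|
| MaxMin, $\Vert\cdot\Vert_{1,\infty}$ | $h\sqrt{d\log d}$ | $h\sqrt{d\log\min\{d,h\}}$ |
| ReLU, spectral | $h\sqrt{d\log d}$ | $h\sqrt d/\log^Ch$ |
| ReLU, $\Vert\cdot\Vert_{1,\infty}$, $h$ classes | $h\sqrt{d\log d}$ | $h/\log^Ch$ |

The attack is essential in Theorem 1. A routine sparsification argument, in the style of Bartlett (1998), gives the following bound without attacks.

**Proposition 3.** $\mathcal R_m(\mathcal F_{\rm MM})\le CB\sqrt{hd^3/m}\,\log^2(2hm)$.

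For example, take $\epsilon=B/2$, $m=h^3$ and $\log^2h\le d\le h^{1/3}$. The worst-case adversarial complexity then exceeds the standard one by a factor $\Omega(\sqrt h/(d\log^2h))$.

## 6 CONCLUSION

Under attack, a 1-Lipschitz MaxMin network with $\log^2h\le d\le\mathrm{poly}(h)$ can use a constant fraction of all the bits that a cover of its weights records. Spectrally normalized ReLU networks do the same up to logarithmic factors. A substantial improvement of the bound of Xiao et al. must therefore use more than bounded operator norms and a Lipschitz activation.

# A PROOF OF THE THEOREMS

## A.1 QUOTED RESULTS

Bits are written as signs. Theorem 1 uses only the first of these facts.

**Fact 1** (Gallager (1963)). *There is $c_0\in(0,1/2]$ such that, for every large $\ell$, some binary linear code $\mathcal C_\ell\subset\{\pm1\}^\ell$ has dimension at least $\ell/3$ and distance at least $c_0\ell$, and is defined by at most $\ell$ parity checks on at most six bits each.*

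Lengths not divisible by six are obtained by appending fixed bits. By linearity, there is a set $I_\ell$ of at least $\ell/3$ positions on which the codewords take all sign patterns.

**Fact 2** (PCPs of proximity; Ben-Sasson & Sudan (2008); Dinur (2007)). *For each $\alpha>0$ there are $\beta,Q,C'>0$ with the following property. For every Boolean circuit $\Gamma$ with $L\ge2$ inputs and size $s\ge L$, there is a list of at most $C's\log^{C'}s$ tests, each reading at most $Q$ bits of the input and of an auxiliary string. If $\Gamma$ accepts the input, some auxiliary string passes all tests. If the input differs from every accepted input in at least $\alpha L$ places, every auxiliary string fails at least a fraction $\beta$ of the tests.*

**Fact 3** (Marcus et al. (2015), Theorem 1.4). *Let $v_j$ be independent, finitely supported random vectors with $\sum_j\mathbb Ev_jv_j^\top=I$ and $\mathbb E\|v_j\|_2^2\le\eta$. Then $\|\sum_jv_jv_j^\top\|\le(1+\sqrt\eta)^2$ with positive probability.*

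In particular, given $r$ orthonormal bases of $\mathbb R^r$, one can pick a vector from each so that the resulting matrix has spectral norm at most $2$.

## A.2 PROOF OF THEOREM 1

The change $f\mapsto tf(\cdot/t)$ preserves the weight matrices. We may therefore assume $\epsilon=8$ and $B\ge16$, and we must achieve margin $1/2$.

A *gate* is the maximum or minimum of two affine functions of the previous layer, each with weight vector of $\ell_1$-norm at most $1$. One MaxMin pair realizes one gate, and a gate can copy a value. It suffices to build a circuit with at most $h$ inputs, fewer than $d$ layers and at most $h/2$ gates per layer.

Call a number *saturated* if its absolute value is at least $7$. On saturated numbers, min, max and negation act on signs as AND, OR and NOT. Their output is at least as large in absolute value as their smallest input. If $z_1,\dots,z_j$ are saturated and $|a_{\operatorname{sign}z}|\le7$, then

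$$\max_{y\in\{\pm1\}^j}\min\{a_y,\,y_1z_1,\dots,y_jz_j\}=a_{\operatorname{sign}z}.\tag{1}$$

Indeed, the term with $y=\operatorname{sign}z$ equals $a_y$, and every other term is at most $-7$. When each $a_y$ is a given value plus a constant, we can evaluate (1) term by term with $\mathcal O(1)$ gates per layer and $\mathcal O(j2^j)$ layers.

**Step 1: The Sample.** Let $k$ be the largest power of two not exceeding $\min\{d,h\}^{1/3}$, and let $H$ be a $k\times k$ Hadamard matrix. For a large absolute constant $C_1$, put
$$b=\lfloor\tfrac15\log_2k\rfloor,\qquad\ell=\lfloor h/(C_1b)\rfloor,\qquad n=b\ell,\qquad T=\lfloor d/(2k)\rfloor.$$
Since $d\ge\log^2h$, the numbers $k,b,\ell$ tend to infinity with $h$. For large $h$ and small $c$, we have $k\le n$ and $\lceil\log_2T\rceil\le n$.

A sample point is indexed by $(i,s,g,e)$, where
$$i=(i_1,i_2)\in[T]\times[n],\qquad s\in[k],\qquad g\in[b],\qquad e\in[b]\times I_\ell.$$
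Its *address coordinates* have values $\pm16$. Their signs give $i_1$ in binary, the indicator vectors of $i_2$, $g$ and $e$, and row $s$ of $H$. Under attack they keep their signs and have absolute value at least $8$.

The point also has $n+1+k$ *free coordinates*, all zero. We denote their signs after the attack by $\xi\in\{\pm1\}^{b\times\ell}$, $\tau\in\{\pm1\}$ and $\kappa\in\{\pm1\}^k$.

The input dimension is $\mathcal O(n)$. The number of points is at least
$$Tn\cdot k\cdot b\cdot\frac n3\ \ge\ c\,h^2d\log\min\{d,h\}.$$

**Step 2: The Weights.** Let $\mathcal A$ be the set of $b\times\ell$ sign arrays whose rows lie in $\mathcal C_\ell$. Read each column of a sign array $\xi$ as an integer $0\le a<2^b$, and replace it by the unit vector in $\mathbb R^2$ at angle $\pi a/2^{b+1}$. This defines $u(\xi)\in[0,1]^{2\ell}$ with $\|u(\xi)\|_2^2=\ell$.

Distinct $\xi,\xi'\in\mathcal A$ differ in at least $c_0\ell$ columns. Since $1-\cos x\ge2x^2/\pi^2$ on $[0,\pi]$,
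$$0\le\frac{\langle u(\xi),u(\xi')\rangle}{\ell}\le1-\frac{c_0}{2\cdot4^b}.\tag{2}$$

Fix a sign pattern $\sigma$ on the sample. For each $(i,s,g)$, choose $\xi^{i,s,g}\in\mathcal A$ whose entry at every $e\in[b]\times I_\ell$ is $-\sigma_{(i,s,g,e)}$. Define the virtual row
$$V_{i,s}=\big(u(\xi^{i,s,1}),\dots,u(\xi^{i,s,b})\big)\in[0,1]^{2n},$$
which has $b$ *segments* of length $2\ell$. With $\Lambda=\sqrt{2k\log(2k)}$, define the actual rows
$$w_{i,t}=\frac1{2n\Lambda}\sum_{s=1}^k\tau_{i,s}H_{st}V_{i,s},\qquad t\in[k].$$

We can choose the signs $\tau_{i,s}$ so that $\|w_{i,t}\|_1\le1$ for all $t$. To see this, fix $i$ and take them independent and uniform. For each coordinate $j$, Massart's lemma gives
$$\mathbb E\max_t\Big|\sum_s\tau_{i,s}H_{st}(V_{i,s})_j\Big|\le\Lambda.$$
Summing over the $2n$ coordinates gives $\mathbb E\max_t\|w_{i,t}\|_1\le1$.

Given an address and free signs, let $v_t\in[-1,1]^{2n}$ equal $\tau H_{st}u(\xi)$ on segment $g$ and zero elsewhere. Put $A=k/(2b\Lambda)\le k$. The rows of $H$ are orthogonal, so
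$$\sum_{t=1}^k\langle w_{i,t},v_t\rangle=A\,\tau\,\tau_{i,s}\,\frac{\langle u(\xi^{i,s,g}),u(\xi)\rangle}{\ell}.$$
Since $4^b\le k^{2/5}$, we have $Ac_0/(2\cdot4^b)\ge3$ for large $k$. By (2),
$$\sum_{t=1}^k\langle w_{i,t},v_t\rangle\ \begin{cases}=A&\text{if }\xi=\xi^{i,s,g}\text{ and }\tau=\tau_{i,s},\\ \le A-3&\text{if }\xi\in\mathcal A\setminus\{\xi^{i,s,g}\}.\end{cases}\tag{3}$$

**Step 3: The Network.** Copy the inputs through all layers, and set $r_0=0$. Round $t\in[k]$ produces a value $r_t$. We arrange that, whenever all inputs are saturated and $|r_{t-1}|\le3$,
$$r_t=r_{t-1}+\langle w_{i,t},v_t\rangle-A/k+2\kappa_t.\tag{4}$$
Write $r=r_{t-1}$. The round has three parts.

(a) Compute the $4n$ numbers $r\pm(v_t)_j$. Each $(v_t)_j$ is a function of $b+3$ input signs: one column of $\xi$, the sign $\tau$, the sign $H_{st}$, and one bit of the indicator of $g$. By (1), this takes $\mathcal O(n)$ gates per layer and $\mathcal O(b2^b)=\mathcal O(k)$ layers.

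(b) For any $w$ with $\|w\|_1\le1$,
$$r+\langle w,v_t\rangle=(1-\|w\|_1)\,r+\sum_j|w_j|\big(r+\operatorname{sign}(w_j)(v_t)_j\big).$$
This is a convex combination of values already computed. Hence one gate computes $a_{i'}=r+\langle w_{i',t},v_t\rangle\in[-4,4]$ for any fixed $i'$. As in (1), the addressed value is
$$a_i=\max_{i_1'\in[T]}\ \min\Big\{\chi_{i_1'},\ \max_{i_2'\in[n]}\min\{a_{(i_1',i_2')},z_{i_2'}\}\Big\}.$$
Here $z$ denotes the address coordinates that indicate $i_2$. The number $\chi_{i_1'}$ is the minimum of the coordinates that encode $i_1$, each multiplied by the corresponding sign in the encoding of $i_1'$.

For fixed $i_1'$, the expression inside the outer maximum is a formula with at most $3n$ leaves. By repeating terms, write it as a complete binary tree with $\mathcal O(n)$ gates in total and $\mathcal O(\log n)$ levels.

Start the $T$ trees in $T$ consecutive layers, copying $r$ and the values from (a) meanwhile. Each layer then contains each level of the tree at most once, so it has $\mathcal O(n)$ gates. One more gate keeps the running maximum of the outputs. This part takes $T+\mathcal O(\log n)$ layers.

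(c) Add $-A/k+2\kappa_t$ by (1). The result has absolute value at most $4+1+2=7$, as (1) requires.

Let $\Phi$ be the minimum of the following quantities:

- $|z|-7$, for each free coordinate $z$;
- $3-|r_t|$, for each $t\in[k]$;
- the outputs of Boolean circuits, built from min, max and negation, that test $\xi\in\mathcal A$, $\xi_e=+1$ and $\sum_t\kappa_t\le0$.

The second family needs one running minimum. The test $\xi\in\mathcal A$ is an AND of at most $n$ parities of at most six bits. The test $\xi_e=+1$ is an OR of at most $n$ ANDs with the indicator of $e$. For the last test, sort the $k$ coordinates by odd-even transposition and negate the $(k/2+1)$-th largest. All this takes $\mathcal O(n)$ gates per layer and $\mathcal O(k+\log n)$ further layers.

The network outputs
$$f=\tfrac12-\max\{0,\min\{1,\Phi\}\}.$$
Its width is $\mathcal O(n)$, which is at most $h$ if $C_1$ is large. Since $k\le d^{1/3}$ and $\log h\le\sqrt d$, its number of layers is at most
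$$kT+\mathcal O(k^2+k\log h)\le d/2+\mathcal O(d^{5/6})<d.$$
Also $|f(0)|\le1/2$. Hence $f\in\mathcal F_{\rm MM}$.

**Step 4: The Attack.** Consider the sample point $x$ with index $(i,s,g,e)$.

Suppose that its sign is $-1$, so that $\xi^{i,s,g}_e=+1$. The attacker sets the free coordinates to $\pm8$, with $\xi=\xi^{i,s,g}$ and $\tau=\tau_{i,s}$. If $|r_{t-1}|\le2$, the first three terms of (4) have a sum in $[-4,4]$, so one choice of $\kappa_t$ gives $|r_t|\le2$. Make these choices in order.

By (3), $r_k=2\sum_t\kappa_t$. This is a multiple of $4$ because $k$ is even, so it is zero. All Boolean tests pass, and $\Phi\ge1$. Hence $\tilde f(x,1)=-1/2$.

Now suppose that the sign is $+1$, and that some attack gives $\Phi>0$. Then all inputs are saturated and all $|r_t|<3$, so (4) holds in every round. The Boolean tests give $\xi\in\mathcal A$, $\sum_t\kappa_t\le0$ and $\xi_e=+1\ne\xi^{i,s,g}_e$. Summing (4) and using (3) yields $r_k\le-3$, a contradiction. Hence $\Phi\le0$ on the whole attack ball, and $\tilde f(x,1)=1/2$. $\square$

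## A.3 PROOF OF THEOREM 2

We first convert Fact 2 into a ReLU network. Write $\operatorname{dist}$ for relative Hamming distance. Let $\mathcal V\subset\{\pm1\}^L$ have pairwise distances at least $3\alpha$, and let $\Gamma$ accept a subset of $\mathcal V$. Take the $M$ tests of Fact 2, discarding unread auxiliary bits.

Introduce a real variable $\zeta_j$ for every input or auxiliary bit, and a further variable $\zeta_0\ge0$. For a real vector $a$, let $[a]_\theta$ have entry $+1$ where $a_j>\theta$ and $-1$ elsewhere. For $a\in\mathbb R^L$, define
$$F(a,\zeta_0,\zeta)=\int_0^{\zeta_0}\Big(\frac{\operatorname{fail}([\zeta]_\theta)}\beta+\frac{\operatorname{dist}([\zeta]^{\rm in}_\theta,[a]_\theta)}\alpha-1\Big)d\theta.\tag{5}$$
Here "fail" is the fraction of failed tests, and "in" is the restriction to input bits. Let $\omega_j$ be the fraction of tests that read bit $j$, plus $1/L$ if $j$ is an input bit. Then $\sum_j\omega_j\le Q+1$.

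**Lemma 1.** *Let $v\in\mathcal V$. The constants below depend only on $\alpha$.*

1. *If $\Gamma$ accepts $v$ and $[a]_\theta=v$ for $0<\theta<\zeta_0$, then $F=-\zeta_0$ for some $\zeta$ with entries in $\{0,\zeta_0\}$.*
2. *If $\Gamma$ rejects $v$ and $\operatorname{dist}([a]_\theta,v)\le\alpha$ for $0<\theta<\zeta_0$, then $F\ge0$ for every $\zeta$.*
3. *$F$ is computed by a bias-free ReLU network of depth $\mathcal O(1)$, width $\mathcal O(M+L)$ and $\|\cdot\|_{1,\infty}$-norms $\mathcal O(1)$. As a function of $(a/\sqrt L,\zeta_0,(\sqrt{\omega_j}\zeta_j)_j)$, it is also computed by a network of this size with spectral norms $\mathcal O(1)$.*

Proof: For (1), encode $v$ and a passing auxiliary string by the values $\zeta_0$ and $0$.

For (2), fix $\theta$. Either the distance in (5) is at least $\alpha$, or $[\zeta]_\theta^{\rm in}$ is within $2\alpha$ of $v$. In the second case it is at distance at least $\alpha$ from all accepted words, so a fraction $\beta$ of the tests fail. In both cases the integrand is nonnegative.

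For (3), consider the thresholds $\theta\in(0,\zeta_0)$ for which the variables in a set $J_+$ exceed $\theta$ and those in a set $J_-$ do not. They form an interval of length
$$\rho\big(\min(\{\zeta_0\}\cup J_+)-\max(\{0\}\cup J_-)\big).$$
Thus the integral for one test, or for one coordinate of the distance, is computed by a bias-free ReLU subnetwork of bounded size and weights. Pad these subnetworks to a common depth. The function $F+\zeta_0$ is a bounded combination of two averages of them, which proves the first claim.

For the second claim, multiply the arguments of the test subnetworks by $M^{-1/2}$ and those of the distance subnetworks by $L^{-1/2}$. The linear map from the stated variables to these arguments and $\zeta_0$ has norm at most $\sqrt3$. The following layers are block diagonal with bounded blocks. By homogeneity, the outputs are combined with coefficients $M^{-1/2}/\beta$, $L^{-1/2}/\alpha$ and $-1$, which form a vector of bounded Euclidean norm. $\square$

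We prove the theorem for data of norm at most $5$ and a small absolute constant $\epsilon$. Homogeneity then gives every $\epsilon\le cB$.

**Step 1: The Stored Words.** Let $n$ be a large power of two. Let $H_1,\dots,H_n$ be the rows of the Sylvester–Hadamard matrix of order $n$. Let $G_1,\dots,G_{2n-1}$ be the nonconstant rows of the one of order $2n$. For $E\in\mathcal C_n$, the set
$$\mathcal B(E)=\{(\pm H_r,\ E\circ H_r):r\in[n]\}$$
is an orthogonal basis of $\mathbb R^{2n}$, where $\circ$ is the entrywise product.

Let $\mathcal V$ consist of all words $(v,H_i)$ with $v\in\mathcal B(E)$, $E\in\mathcal C_n$ and $i\in[n]$. They have length $L=3n$, and distinct words differ in at least $c_0n$ places. We may therefore take $\alpha=c_0/9$.

Let $\Gamma$ accept the words of $\mathcal V$ with $E_i=+1$. It has size $\mathcal O(n\log n)$: the sign and the indices $r,i$ can be read from $\mathcal O(\log n)$ entries, after which one recomputes the Hadamard rows and checks the parities of $E$.

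The sample points are indexed by $(t,j,i)\in[D]\times[2n-1]\times I_n$. Given $\sigma$, choose $E^{t,j}\in\mathcal C_n$ with $E^{t,j}_i=-\sigma_{(t,j,i)}$ for all $i\in I_n$. By Fact 3, we can choose $v_{t,j}\in\mathcal B(E^{t,j})$ so that each linear map
$$U_t:\quad G_j\mapsto v_{t,j}/2,\qquad\mathbf 1\mapsto0$$
has spectral norm at most $1$.

**Step 2: The Sample.** Let $P$ be even and $D<e^{P/128}$. Put $o=\mathbf 1/\sqrt P\in\mathbb R^P$. There are vectors $c_1,\dots,c_D\in\{\pm P^{-1/2}\}^P$, orthogonal to $o$, with $|\langle c_t,c_{t'}\rangle|\le1/4$ for $t\ne t'$. Random vectors of the form $(g,-g)$ have this property with positive probability, by Hoeffding's inequality and a union bound.

Define
$$\lambda=2/\sqrt{65},\qquad\mu=\lambda/32,\qquad z_t=4o+c_t,\qquad\nu_t=4\lambda(o/8-c_t).$$
Each $\nu_t$ is a unit vector, and for $t'\ne t$,
$$\langle\nu_t,z_t\rangle=-2\lambda,\qquad\langle\nu_{t'},z_t\rangle\in[\lambda,3\lambda],\qquad\langle\nu_{t'},z_t+\lambda\nu_t\rangle\in[0,4\lambda].\tag{6}$$
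The entries of $z_t$ are at least $3/\sqrt P$. Those of $\nu_t$ are at most $9/(8\sqrt P)$ in absolute value, and $4\lambda<1$. Hence, for $z\in\{z_t,z_t+\lambda\nu_t\}$ and every $t'$,
$$z\ge0\qquad\text{and}\qquad z-\langle\nu_{t'},z\rangle\nu_{t'}\ge0\quad\text{entrywise}.\tag{7}$$

For a sign vector $v$, write $\hat v=\mu(\rho(v),\rho(-v))/\sqrt n$. The sample point $(t,j,i)$ consists of

- an address register $z_t$;
- a selector register $e=(\mathbf 1+G_j)/\sqrt{2n}$;
- an output register $0\in\mathbb R^{4n}$;
- the vector $\hat H_i$ and a coordinate $x_*=1$;
- zero coordinates for $\zeta_0$ and the scaled variables of Lemma 1.

Its squared norm is $17+2+\mu^2+1<25$.

**Step 3: The Memory Blocks.** Block $t$ has six layers, all of spectral norm at most $1$. Registers that are not mentioned are multiplied by the identity.

*Layers 1 and 2 test the address.* Write $\nu=\nu_t$ and $g=\langle\nu,z\rangle$. The first matrix is the isometry
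$$z\mapsto(g,\ z-g\nu,\ z)/\sqrt2.$$
The second sends $(a,z',z'')$ to
$$\Big(\frac{\bar z+z''}{\sqrt2},\ \ \frac{\langle\nu,\bar z-z''\rangle}{\sqrt2}\cdot\frac{\mathbf 1}{\sqrt{2n}}\Big),\qquad\text{where }\bar z=a\nu+(I-\nu\nu^\top)z'.$$
This is a contraction, since $\|\bar z\|_2^2\le a^2+\|z'\|_2^2$. By (7), the two layers produce the address $z+\frac12\rho(-g)\nu$ and a new register $s=\frac12\rho(-g)\mathbf 1/\sqrt{2n}\in\mathbb R^{2n}$.

By (6), a point with address $z_t$ gets $s=\lambda\mathbf 1/\sqrt{2n}$, and its address becomes $z_t+\lambda\nu_t$. Every other sample point keeps its address and gets $s=0$, whether or not it has already passed its own block.

*Layers 3 and 4 read the word.* For nonnegative vectors $(a,s)$, apply the orthogonal map $(a,s)\mapsto(a+s,a-s)/\sqrt2$, then ReLU, then the same orthogonal map. The result is
$$\Big(\frac{a+\max\{a,s\}}2,\ \frac{s+\min\{a,s\}}2\Big).\tag{8}$$
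It equals $(a,0)$ when $s=0$.

Apply (8) to $(e,s)$. When the address matches, the second output is $\lambda(3\cdot\mathbf 1+G_j)/(4\sqrt{2n})$. Compose this output with the contraction $s\mapsto(U_ts,-U_ts)/\sqrt2$ inside layer 4. After ReLU, the resulting register $s'$ equals $2\hat v_{t,j}$ on a match and $0$ otherwise.

*Layers 5 and 6 write the word.* Apply (8) to the output register and $s'$, and keep only the first output. On a match, the output register changes from $0$ to $\hat v_{t,j}$. Otherwise it is unchanged.

After all $D$ blocks, the unperturbed point $(t,j,i)$ therefore has output register $\hat v_{t,j}$.

**Step 4: The Attack.** In the output register and in the copy of $\hat H_i$, subtract the second half from the first and multiply by $\sqrt n$. This gives a vector $a\in\mathbb R^{3n}$, which equals $\mu(v_{t,j},H_i)$ without attack.

The blocks form a 1-Lipschitz map, so an attack moves $a$ by at most $\sqrt{2n}\,\epsilon$. The coordinate $\zeta_0$ has passed through ReLU and lies in $[0,\epsilon]$. For $0<\theta<\epsilon\le\mu/2$, a wrong entry of $[a]_\theta$ requires an error of at least $\mu/2$. There are thus at most $8n\epsilon^2/\mu^2$ wrong entries. This is at most $\alpha L$ when $\epsilon$ is a small enough constant.

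Put $\eta=\epsilon/\sqrt{Q+2}$, and let the network output $F+\eta x_*/2$.

- If $\sigma_{(t,j,i)}=+1$, then $\Gamma$ rejects the word. By Lemma 1, the output is at least $\eta(1-\epsilon)/2\ge\eta/4$ under every attack.
- If $\sigma_{(t,j,i)}=-1$, take the vector from Lemma 1(1) with $\zeta_0=\eta$. The corresponding perturbation has squared norm at most $\eta^2(1+\sum\omega)\le\epsilon^2$, and it gives output $-\eta/2$.

Normalizing the last $\mathcal O(1)$ layers costs a constant factor in the margin.

The depth is $6D+\mathcal O(1)$ and the width is $2P+\mathcal O(n\log^Cn)$. Take $P=2\lfloor h/8\rfloor$, $D=\lfloor d/7\rfloor$, and $n$ as large as the width allows. Insert identity layers after the blocks to reach depth $d$. The number of points is at least $D(2n-1)n/3\ge h^2d/\log^Ch$. $\square$

## A.4 PROOF OF THEOREM 3

For the upper bound, use the cover from the proof of Proposition 1 below. It approximates all $K$ outputs at once in the $\ell_\infty$-norm. The margin is 2-Lipschitz in this norm, so Dudley's integral bounds the complexity of the worst-case margins in the same way. The contraction lemma contributes the factor $1/\gamma$.

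For the lower bound, homogeneity lets us use data of norm $1$ and a small constant $\epsilon$. Let $n$ be a large power of two. Let $\mathcal V=\{(E,H_i):E\in\mathcal C_n,\ i\in[n]\}$, and let $\Gamma$ accept its words with $E_i=+1$.

Put $K'=\lfloor K/2\rfloor$. For $y\in[K']$ and $i\in I_n$, the sample point with label $y$ consists of

- coordinates $x_1,\dots,x_{K'}$, with $x_y=1$ and the others zero;
- a coordinate $x_*=1-5\epsilon/2$;
- the vector $H_i$;
- zero coordinates for $\zeta_0$ and $\zeta$, where $\zeta_0$ is passed through ReLU.

Given $\sigma$, choose $E^y\in\mathcal C_n$ with $E^y_i=-\sigma_{(y,i)}$ for all $i\in I_n$. Let $F_y$ be (5) with the first half of $[a]_\theta$ replaced by $E^y$. The second half of $a$ is read from the coordinates that hold $H_i$.

For each coordinate of the first half, the hidden layers contain the subnetworks for both possible signs. Thus only the output row depends on $E^y$, and all $F_y$ share their hidden layers.

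Use the scores $f_y=\rho(x_y)+F_y$ for $y\le K'$, and $f_y=\rho(x_*)$ for $y>K'$. Since $|F_y|\le C\epsilon$ under attack, the largest competing score is always the perturbed $x_*$ when $\epsilon$ is small. The three terms of the margin depend on disjoint coordinates, so its infimum is
$$(1-\epsilon)-(1-3\epsilon/2)+\inf F_y=\epsilon/2+\inf F_y.$$
By Lemma 1, this is at least $\epsilon/2$ when $\sigma_{(y,i)}=+1$, and at most $-\epsilon/2$ otherwise.

The network has constant depth, bounded norms and width $K'+\mathcal O(n\log^Cn)$, so we can take $n\ge h/\log^Ch$. Normalize it, and insert identity layers after its last hidden layer. For $\gamma\le c\epsilon$, the robust ramp loss then takes every pattern in $\{0,1\}$ on at least $K'n/3$ points. The proof of Proposition 2, applied to the loss minus $1/2$, gives the lower bound. $\square$

## A.5 PROOF OF THE PROPOSITIONS

**Proposition 1.** Let $R=B+\epsilon$. We first remove the biases of a MaxMin network by subtracting from every value its value at $x=0$. Order the rows of each pair so that the first preactivation at $x=0$ is the larger, by an amount $\theta\ge0$. The centered pair applies the map
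$$(z_1,z_2)\mapsto(\max\{z_1,z_2-\theta\},\ \min\{z_1+\theta,z_2\}).$$
This map fixes $0$ and is 1-Lipschitz in $z$ and in $\theta$. On the ball of radius $R$, all centered values lie in $[-R,R]$, so we may assume $\theta\le2R$. The function $f$ is now determined on this ball by the matrices, the offsets $\theta$ and $f(0)$. For ReLU networks there are only the matrices.

Let $0<\delta\le1$. Round each matrix to accuracy $\delta/(3d)$ within its norm ball, each offset to accuracy $R\delta/(3d)$, and $f(0)$ to accuracy $R\delta/3$. Replacing one layer at a time shows that $f$ changes by at most $R\delta$ on the ball. The same bound then holds for $\tilde f$ on the sample.

By the volume bound, the logarithm of the number of rounded networks is at most $Ch^2d\log(7d/\delta)$. Dudley's integral and the bound $|\tilde f|\le2R$ give the claim. $\square$

**Proposition 2.** If $m\le N$, take $m$ of the shattered points. Otherwise, repeat each point at least $\lfloor m/N\rfloor\ge m/(2N)$ times, and match the sign of the sum of its Rademacher variables. By Khintchine's inequality, this sum has expected absolute value at least $\frac12\sqrt{m/N}$. The first claim follows.

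For the second claim, give loss $1$ to the points with empirical frequency below $1/N$, and loss $0$ to the others. The expected gap is $\frac Nm\mathbb E(m/N-Z)_+$, where $Z\sim\mathrm{Bin}(m,1/N)$.

If $m\le N$, this is at least $\Pr(Z=0)\ge1/4$. If $m>N$, then $Z$ has variance $v\ge m/(2N)\ge1/2$ and fourth central moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|Z-m/N|\ge\sqrt{v/5}$. The expected gap is therefore at least $\sqrt{N/(40m)}$. $\square$

**Proposition 3.** Use the centered form above with $R=B$. Each row is the mean of a random vector that is either zero or a signed coordinate vector. Replace the row by an average of $s=\lceil Cd^2\delta^{-2}\log(2m)\rceil$ draws. By Hoeffding's inequality, some such average changes its inner product with each of the $m$ original centered inputs to that layer by at most $B\delta/(3d)$.

The new rows have $\ell_1$-norm at most $1$, so the errors add across layers. Rounding the offsets and $f(0)$ as before gives a $B\delta$-cover on the sample. The logarithm of its size is at most $Chd^3\delta^{-2}\log(2m)\log(2h)$. Dudley's integral, truncated at $\delta=m^{-1/2}$, gives the claim. $\square$

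# B OPEN PROBLEMS

**Is the logarithm necessary for spectrally normalized ReLU networks?** In Theorem 1, each input interacts with many stored rows at no loss. In Theorem 2, each input interacts with one block and loses a constant factor there. We do not know whether that loss can be avoided.

**What is the exact order at the remaining depths?** Theorem 1 does not cover $d<\log^2h$. For $d$ superpolynomial in $h$, it gives $\sqrt{\log h}$ where the upper bound has $\sqrt{\log d}$, because the attacker has room for only $\mathcal O(h)$ carries. The upper bound may be improvable in that range.
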